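# Data-driven response transformations in model-free variable selection: a sharp log log p boundary under independent normal covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free selection via data splitting regresses transformations of the response on the covariates in two halves of a sample and thresholds the inner products of the estimates. Its false discovery rate (FDR) guarantee requires transformations that are fixed in advance. We determine how far this requirement can be relaxed for the least squares version of the procedure, with $p$ independent standard normal covariates, a bounded number $H$ of transformations, and conditions on moments, sparsity and growth.

Suppose that the transformations are picked from the span of $K$ given functions after all the data have been seen, and put $D=\max_{m\le H}m(K-m)$. Every way of picking them controls the FDR asymptotically if the number of discoveries is of larger order than $D\log\log p$. This condition is sharp. When the $p_1$ active variables are strong and the transformations maximize the number of discoveries, we find the asymptotic FDR explicitly. It meets the target if and only if $p_1/(D\log\log p)\to\infty$. Under the global null, the number of false discoveries is asymptotic to an explicit multiple of $D\log\log p$. The same laws, with other values of $D$, hold for data-driven cut points and for vanishing perturbations of a fixed transformation.

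## 1 Introduction

Sufficient dimension reduction makes it possible to study the regression of $Y$ on $\mathbf X=(X_1,\dots,X_p)^\top$ without specifying a model. Under a linearity condition, the least squares coefficient of any transformation $f(Y)$ lies in the dimension reduction subspace (Li, 1991; Yin and Cook, 2002), and therefore vanishes on the inactive variables. Han, Guo and Zou (2022) combined this fact with the splitting strategy of Du et al. (2023) and the threshold of Barber and Candès (2015); see also Dai et al. (2023). They showed under regularity conditions that their procedure, MFSDS, controls the FDR asymptotically when the number of strong signals diverges.

That theory takes the transformations to be free of the data. Han et al. (2022) compare slice indicators and two other families, and leave open which transformations to use and how many. The choice matters, because an active variable can be invisible to one transformation and obvious under another. An analyst is thus led to try many and keep the one with the most discoveries. We ask when this is harmless, and how large the FDR is when it is not.

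The closest earlier work is by Du and Zhang (2014). They choose a projection angle for bivariate $p$-values by maximizing the number of rejections, and prove consistency of the chosen angle in a two-groups model. Durand (2019) studies group weights chosen by the same criterion. Li and Barber (2019) bound the excess FDR due to data-driven weights by a Rademacher complexity. Overfitting can also be prevented by masking (Lei and Fithian, 2018) or cross-weighting (Ignatiadis and Huber, 2021). Katsevich and Ramdas (2020) give bounds that are simultaneous along a path of rejection sets. Zhang (2026) shows that mirror thresholds can fail through dependence between hypotheses, which is a different mechanism from ours. These results do not locate the point at which a search over statistics breaks down when signals are sparse. Counting the possible selections, as in Vapnik–Chervonenkis theory, suggests a cost of order $\log p$ discoveries per tuned parameter.

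We show that the true order is $\log\log p$, and we find the constant. We work with independent standard normal covariates and a bounded working dimension, under Assumptions 1 and 2 below. Our contributions are as follows.

1. We attach a search dimension $D$ to a class of transformations and compute it for three classes. It generally differs from the number of parameters.
2. We bound the false discovery proportion (FDP) simultaneously over the class, in terms of the number of discoveries and $D\log\log p$.
3. We prove a matching lower bound. Every imbalance between the two null tails that the upper bound permits is realized by some transformation.
4. For strong signals, we obtain the exact asymptotic FDR of the rule that maximizes the number of discoveries.

Section 2 formulates the problem. Section 3 describes the procedure and the search dimension. Section 4 states the results, and Section 5 discusses their scope. The theorems are proved in the Appendix and the lemmas in the Supplementary Material.

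*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Put $\ell=\log p$. Limits are taken as $n\to\infty$, with $p\to\infty$. Positive constants $c,C$ do not depend on $n$, and $a\asymp b$ means $cb\le a\le Cb$. Probabilities of events involving a supremum are outer probabilities where necessary.

## 2 Problem and model formulation

Let $\mathbf X\sim N(0,I_p)$. Let $\mathcal A$ be the set of variables on which the conditional law of $Y$ depends, and put $p_1=|\mathcal A|$ and $p_0=p-p_1$. Then $\mathbf X_{\mathcal A^c}$ is independent of $(\mathbf X_{\mathcal A},Y)$. No form is assumed for the regression.

Fix a dictionary $g=(g_1,\dots,g_K)^\top$ with $K\ge2$, $\mathbb Eg(Y)=0$ and $\operatorname{cov}\{g(Y)\}=I_K$. An example is the *slice dictionary*. For continuous $Y$, let $U=F_Y(Y)$ and take an orthonormal basis of the centered functions of $U$ that are constant on $K+1$ equal subintervals of $[0,1]$. For this dictionary $\|g(Y)\|^2=K$.

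Write
$$B=\mathbb E\{\mathbf Xg(Y)^\top\},\qquad \Gamma=I_K-B^\top B .$$
The rows $B_j$ vanish for $j\notin\mathcal A$, and $\Gamma$ is the covariance of the residual $g(Y)-B^\top\mathbf X$.

A *transformation* is a vector $f=A^\top g$ with $A\in\mathbb R^{K\times H}\setminus\{0\}$. Zero columns are allowed, so $H$ is only an upper bound on the working dimension. The analyst chooses $f$ from a nonrandom class $\mathcal F$. We consider three classes.

- **Linear span.** $\mathcal F_{\rm span}$ consists of all transformations.
- **Cut points.** Take $H=1$ and the slice dictionary with $K\ge\ell$. Fix disjoint closed intervals $I_1,\dots,I_r\subset(0,1)$ of positive length. The class $\mathcal F_{\rm cut}$ consists of the centered slice labels $f_c=\sum_{h=1}^r\{\mathbb I(U\le c_h)-c_h\}$, where $c_h\in I_h$ is a multiple of $1/(K+1)$.
- **Vanishing perturbations.** Take $H=1$, a unit vector $A_0$ and a fixed $\gamma\in(0,1/2)$. The class $\mathcal F_{\rm loc}$ consists of the $A^\top g$ with $\|A-A_0\|\le\ell^{-\gamma}$.

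The integer $H$ and the level $\alpha\in(0,1)$ are fixed. The regression, the dictionary, $K$ and $\mathcal F$ may vary with $n$.

## 3 Variable selection with data-driven transformations

### 3.1 The procedure

Split $2n$ independent observations into halves with $n\times p$ design matrices $\mathbb X_1,\mathbb X_2$. Let $\widehat B_k$ be the least squares estimate of $B$ from half $k$, and let $s_{kj}^2$ be the $j$th diagonal entry of $(\mathbb X_k^\top\mathbb X_k)^{-1}$. The MFSDS statistic for $f=A^\top g$ is
$$W_j(f)=\frac{(A^\top\widehat B_{1j})^\top(A^\top\widehat B_{2j})}{s_{1j}s_{2j}} .$$
For $t>0$, define
$$N_\pm(f,t)=\#\{j:\pm W_j(f)\ge t\},\qquad V_\pm(f,t)=\#\{j\notin\mathcal A:\pm W_j(f)\ge t\}.$$
The threshold $L(f)$ is the smallest nonzero value $t$ among the $|W_j(f)|$ for which
$$\frac{c_0+N_-(f,t)}{N_+(f,t)\vee1}\le\alpha, \tag{1}$$
and $L(f)=\infty$ if there is none. All results hold for both $c_0=0$ and $c_0=1$. The number of discoveries is $R(f)=N_+(f,L(f))$, and
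$$\mathrm{FDP}(f)=\frac{V_+(f,L(f))}{R(f)\vee1}.$$
Note that $R(f)\ge N_+(f,t)$ for every $t>0$ satisfying (1).

A *rule* is a data-dependent element of $\mathcal F$, and its FDR is its expected FDP. We reserve $\widehat f$ for any measurable maximizer of $R(f)$ over $\mathcal F$.

### 3.2 The search dimension

Put
$$\lambda(f)=\|A^\top\Gamma A\|,\qquad Q(f)=\frac{\Gamma^{1/2}AA^\top\Gamma^{1/2}}{\lambda(f)} .$$
Then $Q(f)$ lies in the set $\mathcal Q$ of positive semidefinite $K\times K$ matrices with norm one and rank at most $H$. For null $j$, the statistic $W_j(f)/\lambda(f)$ behaves like $a^\top Q(f)b$, where $a,b$ are independent $N(0,I_K)$ vectors.

We need to know when two such forms are extreme for the same variables. The answer is given by the distance
$$\rho(Q,Q')=\inf\{x\ge0:e^{-x}\Psi(Q)\preceq\Psi(Q')\preceq e^{x}\Psi(Q)\},\qquad \Psi(Q)=I+\ell(I-Q).$$
This is the metric of Thompson (1963), applied to $\Psi$. The distance between $f$ and $f'$ is $\rho(Q(f),Q(f'))$.

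**Definition.** Let $D=D_n$ be bounded away from zero.

- The class $\mathcal F$ has *search dimension at most $D$* if, uniformly in $0<\epsilon\le1$, every subset with pairwise distances at least $\epsilon$ has at most $\ell^{(1+o(1))D/2}\epsilon^{-CD}$ elements.
- A *separated family* is a finite set $\mathcal F_0\subseteq\mathcal F$ with at least $\ell^{(1-o(1))D/2}$ elements whose smallest pairwise distance tends to infinity.
- The class has *search dimension $D$* if it has search dimension at most $D$ and contains a separated family.

## 4 Theoretical results

Fix $\delta\in(0,1)$.

**Assumption 1** (Design and dictionary). $\mathbf X\sim N(0,I_p)$, $\mathbb E\|g(Y)\|^4\le K^2/\delta$ and $\|B\|\le1-\delta$.

The last condition says that no transformation is almost exactly linear in $\mathbf X$. It gives $\delta I\preceq\Gamma\preceq I$.

**Theorem 4.1** (Search dimensions). *Under Assumption 1, the classes $\mathcal F_{\rm span}$, $\mathcal F_{\rm cut}$ and $\mathcal F_{\rm loc}$ have respective search dimensions*
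$$\max_{1\le m\le H}m(K-m),\qquad 2r,\qquad(1-2\gamma)(K-1).$$

Merely recombining $H$ given transformations, which is the case $K=H$, has search dimension $\lfloor H^2/4\rfloor$, although $Q$ then has $H(H+1)/2-1$ free parameters. Each cut point counts twice.

For a class of search dimension at most $D$, put
$$\kappa=\tfrac12D\log\log p .$$

**Assumption 2** (Growth). $p\le n/2$, $K^2(K^2+p_1)\le n^{1-\delta}$ and $p_1+\kappa\le p^{1-\delta}$.

For $v,w\ge0$, let $S_\theta(v,w)=v\log(1+\theta)+w\log(1-\theta)$ and $J(v,w)=\sup_{0\le\theta<1}S_\theta(v,w)$. Then $J(v,w)=0$ for $v\le w$, and otherwise
$$J(v,w)=v\log\frac{2v}{v+w}+w\log\frac{2w}{v+w}.$$
The function $J$ is homogeneous of degree one, nondecreasing in $v$ and nonincreasing in $w$. Define
$$\phi_\alpha(z)=\max\{x\in[\alpha,1]:J(x,\alpha)\le z\},\qquad z\ge0 .$$
This function is nondecreasing and uniformly continuous, with $\phi_\alpha(0)=\alpha$.

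**Theorem 4.2** (Simultaneous FDP bound). *Suppose that Assumptions 1 and 2 hold and $\mathcal F$ has search dimension at most $D$. For every $\epsilon>0$, with probability tending to one,*
$$J\{V_+(f,t),V_-(f,t)\}\le(1+\epsilon)\kappa+\epsilon V_+(f,t)\quad\text{for all }f\in\mathcal F,\ t>0. \tag{2}$$
*Consequently, uniformly in $f\in\mathcal F$,*
$$\mathrm{FDP}(f)\le\phi_\alpha\Big(\frac{\kappa}{R(f)\vee1}\Big)+o_p(1). \tag{3}$$

Thus any rule $f$ with $R(f)/\kappa\to\infty$ in probability has $\limsup\mathrm{FDR}\le\alpha$, however it uses the data. No condition on signal strength is involved. The next theorem shows that $\kappa$ cannot be reduced by any constant factor in (2).

**Theorem 4.3** (Lower bound). *Suppose that Assumptions 1 and 2 hold and $\mathcal F_0$ is a separated family. Fix $v>w>0$ with $J(v,w)\le1$, and fix $\epsilon>0$. With probability tending to one, there are $f\in\mathcal F_0$ and $0<t\le2\ell\lambda(f)$ such that*
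$$|V_+(f,t)-v\kappa|+|V_-(f,t)-w\kappa|\le\epsilon\kappa .$$

To turn this into an exact error rate, we need the active variables to remain visible during the search.

**Assumption 3** (Signals). There are a separated family $\mathcal F_0\subseteq\mathcal F$ and a sequence $h_n\to\infty$ with the following property. For each $f=A^\top g\in\mathcal F_0$, all but at most $p_1/h_n$ of the active variables satisfy $n\|A^\top B_j\|^2\ge h_n(K+\ell)\lambda(f)$.

**Remark 1.** The signal requirement is empty when $p_1=0$. By Lemma A.4, Assumption 3 holds for $\mathcal F_{\rm span}$ whenever
$$\min_{j\in\mathcal A}\frac{n\|B_j\|^2}{K(K+\ell)}\to\infty. \tag{4}$$
For a concrete example, take the slice dictionary and $Y=Z+\eta$, where $Z=p_1^{-1/2}\sum_{j\le p_1}X_j$ and $\eta$ is independent standard normal noise. Then $B_j=p_1^{-1/2}\mathbb E\{Zg(Y)\}$ for $j\le p_1$, and $c\le\|B\|\le2^{-1/2}$. Assumption 2 gives $n/p_1\ge K^2n^\delta$, so (4) holds. Assumption 3 also holds for $\mathcal F_{\rm cut}$, since $|\mathbb E\{Zf_c\}|$ is bounded away from zero. For the same reason it holds for $\mathcal F_{\rm loc}$ when $A_0$ is parallel to $B_1$.

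Let $x_n\in(\alpha,1]$ be the unique solution of
$$p_1J(x,\alpha)=(1-x)\kappa, \tag{5}$$
and put $r_n=\kappa/J(x_n,\alpha)$.

**Theorem 4.4** (Exact asymptotic FDR). *Suppose that Assumptions 1–3 hold and $\mathcal F$ has search dimension $D$. Then*
$$\mathrm{FDP}(\widehat f)=x_n+o_p(1),\qquad \mathrm{FDR}(\widehat f)=x_n+o(1),\qquad R(\widehat f)=\{1+o_p(1)\}r_n .$$
*Moreover:*

(a) *$\limsup\mathrm{FDR}(\widehat f)\le\alpha$ if and only if $p_1/(D\log\log p)\to\infty$.*

(b) *If $p_1=o(D\log\log p)$, and in particular under the global null, then $\mathrm{FDR}(\widehat f)\to1$ and*
$$\frac{R(\widehat f)}{D\log\log p}\overset{p}{\longrightarrow}\frac1{2J(1,\alpha)} .$$

(c) *Every rule that discovers a proportion $1-o_p(1)$ of the active variables has FDP at most $x_n+o_p(1)$.*

When $\kappa=o(p_1)$, the solution of (5) satisfies $x_n-\alpha\sim2\{\alpha(1-\alpha)\kappa/p_1\}^{1/2}$. At $\alpha=0.2$, the limiting FDR is $0.4$, $0.6$ and $0.8$ when $\kappa/p_1$ tends to about $0.057$, $0.26$ and $0.96$. The class $\mathcal F_{\rm loc}$ shows that consistency of the chosen transformation offers no protection. There $\widehat f$ is always within $(\log p)^{-\gamma}$ of a nonrandom function in $L^2$, and its FDR can still tend to one.

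**Remark 2** (More variables than observations). If the covariance $I_p$ is known, one may use $\widehat B_k=n^{-1}\sum_i\mathbf X_{ki}g(Y_{ki})^\top$ and $s_{kj}=n^{-1/2}$. All four theorems then hold with $\Gamma$ replaced by $I_K$, and with $p\le n/2$ replaced by $\log p\le n^{1/4}$. The estimators enter the proofs only through Lemma A.1, which we verify for this version too.

## 5 Discussion

In the setting studied here, the transformations in MFSDS need not be fixed in advance. They may depend on both halves of the data in any way, provided that the number of discoveries dominates $D\log\log p$. When the number of active variables does not dominate this quantity, maximizing the number of discoveries breaks FDR control, even in a Gaussian linear model with strong signals. The negative results do not concern rules that leave the signs of the null statistics unexamined.

Several questions remain. We have not treated correlated covariates, LASSO screening or a diverging $H$. Our statements are first-order limits on an iterated-logarithm scale, and we make no claim about their numerical accuracy at moderate $p$. Finally, Theorem 4.3 proves that an overfitted transformation exists. We do not know how much of this overfitting a polynomial-time search can achieve when $K$ is large.

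## Appendix

The lemmas are stated under Assumptions 1 and 2. Let $a,b$ and $a_j,b_j$ for $j\notin\mathcal A$ be independent $N(0,I_K)$ vectors. Write
$$\omega(Q)=a^\top Qb,\qquad\omega_j(Q)=a_j^\top Qb_j,\qquad G_Q(t)=\Pr\{\omega(Q)\ge t\}.$$
The processes $\omega$ and $-\omega$ have the same law.

**Lemma A.1** (Gaussian approximation). *The vectors $a_j,b_j$ can be constructed on an extension of the probability space so that*
$$\sup_f\max_{j\notin\mathcal A}|W_j(f)/\lambda(f)-\omega_j(Q(f))|=o_p(1).$$
*Moreover, $\sum_{j\in\mathcal A}\|\widehat B_{kj}-B_j\|^2=O_p(p_1K/n)$, and $\min_{k,j}s_{kj}^{-2}\ge n/3$ with probability tending to one.*

**Lemma A.2** (Tail geometry). *The following hold uniformly in $Q,Q'\in\mathcal Q$. In* (ii)–(iv), *$n$ is large and $t,t'\in[\delta\ell/2,2\ell]$.*

(i) *If $\tau\to0$, then $G_Q(t+\tau)/G_Q(t)\to1$ uniformly in $t\in\mathbb R$.*

(ii) *$G_Q(t)=e^{-t}\ell^{O(1)}$.*

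(iii) *If $\rho(Q,Q')\le1$, the symmetric difference of $\{\omega(Q)\ge t\}$ and $\{\omega(Q')\ge t\}$ has probability at most $C\rho(Q,Q')G_Q(t)$.*

(iv) *$\Pr\{\omega(Q)\ge t,\ \omega(Q')\ge t'\}\le Ce^{-\rho(Q,Q')/4}\{G_Q(t)G_{Q'}(t')\}^{1/2}$.*

**Lemma A.3** (Discretization). *Let $\mathcal F$ have search dimension at most $D$. There are a nonrandom set $\mathcal N\subseteq Q(\mathcal F)$ with $|\mathcal N|\le e^{C\kappa}$ and a sequence $\tau_n\to0$ such that the following holds with probability tending to one. For each $f\in\mathcal F$, some $Q\in\mathcal N$ satisfies $|W_j(f)/\lambda(f)-\omega_j(Q)|\le\tau_n$ for all but at most $4\kappa/\ell$ null indices $j$.*

**Lemma A.4** (Active variables). *Under Assumption 3,*
$$\max_{f\in\mathcal F_0}\#\{j\in\mathcal A:W_j(f)<2\ell\lambda(f)\}=o_p(p_1).$$
*Condition* (4) *implies Assumption 3 for $\mathcal F_{\rm span}$.*

For $0<m<p_0/\kappa$, define $t_Q(m)$ by $G_Q(t_Q(m))=m\kappa/p_0$, and put
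$$U_\pm(Q,m)=\#\{j\notin\mathcal A:\pm\omega_j(Q)\ge t_Q(m)\}.$$
Both counts are binomial with mean $m\kappa$. Applying Lemma A.2(ii) at the two endpoints of its range gives, for large $n$,
$$p^{-1}\le G_Q(t)\le Cp^{-\delta}\quad\Longrightarrow\quad t\in[\delta\ell/2,2\ell]. \tag{A.1}$$
Since $\kappa\to\infty$ and $\kappa\le p^{1-\delta}$, this applies to $t_Q(m)$ for every fixed $m$.

A binomial variable $\xi$ with mean $\mu$ satisfies the Chernoff bounds
$$\Pr(|\xi-\mu|\ge\epsilon\mu)\le2e^{-\epsilon^2\mu/3}\quad(0<\epsilon<1),\qquad\Pr(\xi\ge x)\le(e\mu/x)^x. \tag{A.2}$$
The second bound and a union bound give the following fact.

$(\ast)$ If $e^{O(\kappa)}$ binomial variables have means that are uniformly $o(\kappa)$, then their maximum is $o_p(\kappa)$.

### Proof of Theorem 4.1

*Linear span, upper bound.* Here $Q(\mathcal F_{\rm span})=\mathcal Q$, and we may assume $H\le K$. For $Q\in\mathcal Q$ we can write
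$$(1+\ell)\Psi(Q)^{-1}=I+MM^\top=:\Sigma_M,\qquad M\in\mathbb R^{K\times H},\quad\|M\|=\sqrt\ell .$$
Thompson's metric is invariant under scaling and inversion, so $\rho$ is the Thompson distance between the matrices $\Sigma_M$. Put
$$\mathcal U_M=\{M+\Sigma_M^{1/2}\Delta:\|\Delta\|\le\epsilon/8\}.$$
The quantity $(x^\top\Sigma_Mx)^{1/2}$ is the norm of the vector $(x,M^\top x)$. The triangle inequality therefore gives
$$(1-\epsilon/8)^2\Sigma_M\preceq\Sigma_{M'}\preceq(1+\epsilon/8)^2\Sigma_M\qquad(M'\in\mathcal U_M).$$
So $\Sigma_{M'}$ is within distance $\epsilon/3$ of $\Sigma_M$. For an $\epsilon$-separated subset of $\mathcal Q$, the sets $\mathcal U_M$ are thus disjoint, and they lie in $\{\|M\|\le2\sqrt\ell\}$.

Let $\nu(dM)=(\det\Sigma_M)^{-H/2}dM$, with Lebesgue measure normalized so that $\{\|M\|\le1\}$ has volume one. The set $\mathcal U_M$ has volume $(\det\Sigma_M)^{H/2}(\epsilon/8)^{KH}$. Hence $\nu(\mathcal U_M)\ge(\epsilon/9)^{KH}$.

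Under Lebesgue measure, the singular values $\sigma_1\ge\dots\ge\sigma_H$ have density proportional to $\prod_i\sigma_i^{K-H}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$; see Muirhead (1982, Chapters 2 and 3). The integral of this expression over $\sigma_1\le1$ is at least $c2^{-KH}$, as one sees by restricting to $\sigma_H\ge1/2$. Bounding $\sigma_i^2-\sigma_j^2$ by $\sigma_i^2$ gives
$$\nu\{\|M\|\le2\sqrt\ell\}\le C2^{KH}\prod_{i=1}^H\Big(1+\int_1^{2\sqrt\ell}\sigma^{K-2i}d\sigma\Big)\le C2^{KH}(\log\ell)^H(2\sqrt\ell)^{\sum_{i\le H}(K+1-2i)_+}.$$
Since $\sum_{i\le m}(K+1-2i)=m(K-m)$, the last exponent is $D$. The separated subset therefore has at most $(C/\epsilon)^{KH}(\log\ell)^H\ell^{D/2}$ elements. As $D\ge K-1$, we have $KH\le2HD$, and this is the required bound.

*Linear span, lower bound.* Let $m$ attain the maximum. For $T\in\mathbb R^{(K-m)\times m}$ with $\|T\|\le1$, let $Q_T$ be the orthogonal projection onto the graph $\{(y,Ty):y\in\mathbb R^m\}$.

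The map $(y,y')\mapsto y'-T'y$ has norm at most $\sqrt2$ and vanishes on the graph of $T'$. So some unit vector $x$ in the graph of $T$ is at distance at least $\|T-T'\|/2$ from the graph of $T'$. Evaluating the quadratic forms of $\Psi(Q_T)$ and $\Psi(Q_{T'})$ at $x$ gives
$$e^{\rho(Q_T,Q_{T'})}\ge1+\ell\|T-T'\|^2/4 .$$
The matrices $T$ form the unit ball of a $D$-dimensional normed space. By comparison of volumes, this ball contains at least $(\sqrt\ell/\log\ell)^D$ points at mutual distance at least $(\log\ell)/\sqrt\ell$. These give a separated family.

*The other classes.* Here $Q=uu^\top$, where $u$ is a unit vector parallel to $\Gamma^{1/2}A$. Let $\psi$ be the angle between $u$ and $u'$. On a plane containing both vectors, $\Psi(Q)^{-1}\Psi(Q')$ has determinant one and trace $2+\ell^2\sin^2\psi/(1+\ell)$. It is the identity on the orthogonal complement. Therefore
$$2\sinh(\rho/2)=\ell(1+\ell)^{-1/2}\sin\psi .$$
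In particular $\rho\le\sqrt\ell\sin\psi$, and $\rho\to\infty$ when $\sqrt\ell\sin\psi\to\infty$.

For $\mathcal F_{\rm loc}$, the set of vectors $u$ lies between two spherical caps whose radii are of order $\ell^{-\gamma}$. An $\epsilon$-separated subset thus has at most $(C\ell^{1/2-\gamma}/\epsilon)^{K-1}$ elements. There are also at least $(c\ell^{1/2-\gamma}/\log\ell)^{K-1}$ elements at mutual angles at least $(\log\ell)/\sqrt\ell$. This gives $D=(1-2\gamma)(K-1)$.

For $\mathcal F_{\rm cut}$, put $q_c=\sum_h\mathbb I(U\le c_h)$. Since $\delta I\preceq\Gamma\preceq I$ and $\operatorname{var}(f_c)\asymp1$,
$$\sin^2\psi\asymp\min_{\beta_0,\beta_1}\mathbb E(q_c-\beta_0-\beta_1q_{c'})^2=:d^2 .$$
Both step functions equal $0$ on a fixed interval ending at $1$, and both equal $r$ on a fixed interval starting at $0$. Hence the minimizer satisfies $|\beta_0|+|\beta_1-1|\le Cd$. It follows that
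$$d^2\asymp\mathbb E(q_c-q_{c'})^2=\sum_h|c_h-c_h'| .$$
An $\epsilon$-separated subset therefore has at most $(C\ell/\epsilon^2)^r$ elements. Since $K\ge\ell$, we can space each cut point at intervals of order $(\log\ell)/\ell$, which gives a separated family with $D=2r$. $\square$

### Proof of Theorem 4.2

Rounding $\theta$ down to a multiple of $\epsilon$ lowers $S_\theta(v,w)$ by at most $\epsilon v$. It therefore suffices to prove, for each fixed $\theta\in(0,1)$ and each small $\epsilon>0$, that with probability tending to one
$$S_\theta(V_+,V_-)\le(1+C_\theta\epsilon)\kappa+10\epsilon V_+\quad\text{for all }f,t, \tag{A.3}$$
where $C_\theta$ depends only on $\theta$.

Take $\mathcal N$ from Lemma A.3. We choose a small constant $m_*$ and a large constant $m^*\ge1$ below, both depending on $\epsilon$. We then fix $\zeta>0$ with $\{(1+\zeta)^3-1\}m^*\le\epsilon$.

Given $f$ and $t>0$, let $Q\in\mathcal N$ be as in Lemma A.3. Choose an integer power $m$ of $1+\zeta$ such that
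$$(1+\zeta)m\le p_0G_Q\{t/\lambda(f)\}/\kappa<(1+\zeta)^2m,$$
and put $m'=(1+\zeta)^3m$. Since $G_Q(0)=1/2$, we have $m'<p_0/\kappa$. By Lemma A.2(i), a shift of the threshold by $\tau_n$ changes $G_Q$ by a factor less than $1+\zeta$ for large $n$. Hence
$$V_+(f,t)\le U_+(Q,m')+4\kappa/\ell,\qquad V_-(f,t)\ge U_-(Q,m)-4\kappa/\ell. \tag{A.4}$$
We distinguish three cases.

*Case 1: $m\le m_*$.* By (A.2),
$$\Pr\Big\{\max_{Q\in\mathcal N}U_+(Q,2m_*)\ge\epsilon\kappa\Big\}\le e^{C\kappa}(2em_*/\epsilon)^{\epsilon\kappa}.$$
This tends to zero if $m_*$ is small enough. Outside this event, $S_\theta(V_+,V_-)\le V_+\le2\epsilon\kappa$.

*Case 2: $m\ge m^*$.* Consider the inequalities $U_+(Q,m')\le(1+\epsilon)m'\kappa$ and $U_-(Q,m)\ge(1-\epsilon)m\kappa$. The probability that one of them fails for some $Q\in\mathcal N$ and some grid point $m\ge m^*$ is at most $4e^{C\kappa}\sum_me^{-\epsilon^2m\kappa/3}$. For $m^*>3C/\epsilon^2$ this tends to zero, whatever the fixed value of $\zeta$.

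When the inequalities hold, (A.4) gives $V_+-V_-\le5\epsilon m\kappa$ and $V_-\ge m\kappa/2$. Thus $S_\theta(V_+,V_-)\le(V_+-V_-)_+\le10\epsilon V_+$.

*Case 3: $m_*<m<m^*$.* There are boundedly many such grid points. Let $\mathcal N'$ be a maximal $(1/\log\ell)$-separated subset of $Q(\mathcal F)$. Then
$$\log|\mathcal N'|\le\{1+o(1)\}\kappa+CD\log\log\ell=\{1+o(1)\}\kappa .$$
Assign to each $Q\in\mathcal N$ some $Q'\in\mathcal N'$ within distance $1/\log\ell$.

By (A.1) and Lemma A.2(iii), the events $\{\omega(Q)\ge t_Q(m)\}$ and $\{\omega(Q')\ge t_Q(m)\}$ differ on a set of probability $o(\kappa/p_0)$. Their probabilities then differ by $o(\kappa/p_0)$ as well. So replacing $t_Q(m)$ by $t_{Q'}(m)$ in the second event changes it on a set of probability $o(\kappa/p_0)$. The same holds at level $m'$ and in the lower tail. By $(\ast)$, replacing $Q$ by $Q'$ in (A.4) costs $o_p(\kappa)$, uniformly.

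The upper and lower tail events are disjoint, so
$$\mathbb E\exp[S_\theta\{U_+(Q',m'),U_-(Q',m)\}]=\{1+\theta(m'-m)\kappa/p_0\}^{p_0}\le e^{\epsilon\kappa}.$$
By Markov's inequality and a union bound over $\mathcal N'$ and $m$, all these values of $S_\theta$ are at most $(1+2\epsilon)\kappa$ with probability tending to one. This proves (A.3), and hence (2).

Now take $t=L(f)$ and suppose $R=R(f)\ge1$. By (1), $V_-\le\alpha R$. Homogeneity and monotonicity of $J$ then give
$$J\{\mathrm{FDP}(f),\alpha\}\le(1+\epsilon)\kappa/R+\epsilon. \tag{A.5}$$
If $\kappa/R\ge J(1,\alpha)$, then (3) is trivial. Otherwise $\kappa/R<1$, and $\mathrm{FDP}(f)\le\phi_\alpha(\kappa/R+2\epsilon)$. Uniform continuity of $\phi_\alpha$ completes the proof. $\square$

### Proof of Theorem 4.3

We combine a second moment bound with concentration, a device due to Frieze (1990). Put
$$J=J(v,w),\qquad m=\frac{v+w}2,\qquad\theta=\frac{v-w}{v+w}.$$
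Then $S_\theta(v,w)=J$. Since $0<J\le1$, we can choose $\mathcal M\subseteq Q(\mathcal F_0)$ with $\log|\mathcal M|=\{J+o(1)\}\kappa$. For $Q\in\mathcal M$, write $U_\pm(Q)=U_\pm(Q,m)$ and
$$\sigma_j(Q)=\mathbb I\{\omega_j(Q)\ge t_Q(m)\}-\mathbb I\{\omega_j(Q)\le-t_Q(m)\},$$
$$Z_Q=\sum_{j\notin\mathcal A}\log\{1+\theta\sigma_j(Q)\}=S_\theta\{U_+(Q),U_-(Q)\}.$$
As $\mathbb E\sigma_j(Q)=0$, the variable $e^{Z_Q}$ is the density of a probability measure $P_Q$. Under $P_Q$, the counts $U_+(Q)$ and $U_-(Q)$ are binomial with means $v\kappa$ and $w\kappa$.

*Step 1: second moment.* For distinct $Q,Q'\in\mathcal M$, Lemma A.2(iv) and symmetry give
$$\mathbb E\{\sigma_j(Q)\sigma_j(Q')\}\le Ce^{-\rho(Q,Q')/4}m\kappa/p_0=o(\kappa/p_0).$$
Hence $\mathbb Ee^{Z_Q+Z_{Q'}}\le e^{o(\kappa)}$ uniformly. Define
$$\Lambda=|\mathcal M|^{-1}\sum_{Q\in\mathcal M}e^{Z_Q}\,\mathbb I(|Z_Q-J\kappa|\le\kappa^{2/3}).$$
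Under $P_Q$, the variable $Z_Q$ has mean $J\kappa$ and variance $O(\kappa)$. Thus $\mathbb E\Lambda\to1$. Separating the diagonal terms gives
$$\mathbb E\Lambda^2\le|\mathcal M|^{-1}e^{J\kappa+\kappa^{2/3}}+e^{o(\kappa)}=e^{o(\kappa)}.$$
By the Cauchy–Schwarz inequality, $Z^*=\max_{Q\in\mathcal M}Z_Q$ satisfies
$$\Pr(Z^*\ge J\kappa-\kappa^{2/3})\ge\Pr(\Lambda>0)\ge e^{-o(\kappa)}. \tag{A.6}$$

*Step 2: concentration.* The summands of $Z_Q$ are bounded, and their squares add up to at most $C\{U_+(Q)+U_-(Q)\}$. By Jensen's inequality,
$$\mathbb E\max_Q\{U_+(Q)+U_-(Q)\}\le\log\sum_Q\mathbb Ee^{U_+(Q)+U_-(Q)}\le\log|\mathcal M|+2(e-1)m\kappa=O(\kappa).$$
Lemma S.1 now shows that, for each $\epsilon'>0$, there is $c>0$ with
$$\Pr(|Z^*-\mathbb EZ^*|\ge\epsilon'\kappa)\le Ce^{-c\kappa}.$$
Comparison with (A.6) forces $\mathbb EZ^*\ge\{J-o(1)\}\kappa$. A second use of the same inequality gives $Z^*\ge\{J-o_p(1)\}\kappa$.

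*Step 3: the two counts.* Let $\mathcal B_Q$ be the event that $|U_+(Q)-v\kappa|+|U_-(Q)-w\kappa|>\epsilon\kappa/2$. By (A.2), $P_Q(\mathcal B_Q)\le4e^{-2c_1\kappa}$ for some $c_1>0$. Changing measure,
$$\sum_{Q\in\mathcal M}\Pr\{\mathcal B_Q,\ Z_Q\ge(J-c_1)\kappa\}\le4|\mathcal M|e^{-(J+c_1)\kappa}\to0 .$$
So, with probability tending to one, $\mathcal B_Q$ fails at a maximizer $Q$ of $Z_Q$.

Take the corresponding $f\in\mathcal F_0$ and $t=\lambda(f)t_Q(m)$. By (A.1), $0<t\le2\ell\lambda(f)$. Choose $\tau_n\to0$ that bounds the error in Lemma A.1 with probability tending to one. By Lemma A.2(i) and $(\ast)$, the number of $|\omega_j(Q)|$ within $\tau_n$ of $t_Q(m)$ is $o_p(\kappa)$, uniformly over $\mathcal M$. Hence $V_\pm(f,t)=U_\pm(Q)+o_p(\kappa)$. $\square$

### Proof of Theorem 4.4

By definition, $p_1=(1-x_n)r_n$, $\phi_\alpha(\kappa/r_n)=x_n$ and $r_n\to\infty$. Passing to subsequences, we may assume $x_n\to x\in[\alpha,1]$. We first prove that
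$$R(\widehat f)\ge\{1-o_p(1)\}r_n. \tag{A.7}$$
Fix a small $\epsilon>0$.

Suppose $x>\alpha$. Then $r_n/\kappa\to\bar r=1/J(x,\alpha)$. Take
$$v=(1-\epsilon)x\bar r,\qquad w=(1-\epsilon-\epsilon')\alpha\bar r.$$
At $\epsilon'=0$ we have $J(v,w)=1-\epsilon$, so $J(v,w)\le1$ for some small $\epsilon'>0$. Theorem 4.3 and Lemma A.4 provide $f\in\mathcal F_0$ and $t>0$ with
$$N_+(f,t)\ge p_1+v\kappa-o_p(r_n)\ge\{1-\epsilon-o_p(1)\}r_n,$$
$$N_-(f,t)\le\alpha\{1-\epsilon-\epsilon'+o_p(1)\}r_n .$$
So (1) holds with probability tending to one, and $R(\widehat f)\ge\{1-\epsilon-o_p(1)\}r_n$.

Suppose $x=\alpha$. Then $r_n=O(p_1)=O(p^{1-\delta})$. Fix any $f\in\mathcal F_0$, and define $t$ by
$$p_0G_{Q(f)}\{t/\lambda(f)\}=(1-\epsilon)\alpha r_n.$$
By (A.1), $0<t\le2\ell\lambda(f)$. Lemmas A.1 and A.2(i), with (A.2), give $V_\pm(f,t)=\{1-\epsilon+o_p(1)\}\alpha r_n$. Lemma A.4 then gives
$$N_+(f,t)=\{1-\alpha\epsilon+o_p(1)\}r_n,\qquad N_-(f,t)=\alpha\{1-\epsilon+o_p(1)\}r_n .$$
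Again (1) holds with probability tending to one. As $\epsilon$ is arbitrary, (A.7) follows in both cases.

By (3) and (A.7), $\mathrm{FDP}(\widehat f)\le x_n+o_p(1)$. At most $p_1$ discoveries are true, so also
$$\mathrm{FDP}(\widehat f)\ge1-p_1/R(\widehat f)\ge x_n-o_p(1).$$
Bounded convergence gives the statement about the FDR. The upper bound $R(\widehat f)\le\{1+o_p(1)\}r_n$ follows from $R(1-\mathrm{FDP})\le p_1$ when $x<1$, and from (A.5) when $x=1$.

By (5), $x_n\to\alpha$ exactly when $p_1/\kappa\to\infty$, and $x_n\to1$ when $p_1/\kappa\to0$. This proves (a) and (b). For (c), consider the event on which the rule has FDP above $x_n$. On this event $x_n<1$, and the number of discoveries is at least $\{1-o_p(1)\}p_1/(1-x_n)=\{1-o_p(1)\}r_n$. Now apply (3). $\square$

## Supplementary Material

### S1. Additional lemmas

We use two published results.

**Lemma S.1** (Talagrand, 1996, Theorem 1.4). *Let $\xi_j$ be finitely many independent random elements, and let $\varphi$ range over a countable class of measurable functions bounded in absolute value by $u$. Put $Z=\sup_\varphi\sum_j\varphi(\xi_j)$, and suppose $\mathbb E\sup_\varphi\sum_j\varphi^2(\xi_j)\le\sigma^2$. For a universal constant $C$ and all $t>0$,*
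$$\Pr(|Z-\mathbb EZ|\ge t)\le C\exp\Big\{-\frac t{Cu}\log\Big(1+\frac{tu}{\sigma^2}\Big)\Big\}.$$

**Lemma S.2** (Dickey, 1967). *Let $N_1\in\mathbb R^{m\times q}$ and $N_2\in\mathbb R^{m\times K}$ be independent standard normal matrices, with $m\ge q$. Then $(N_1^\top N_1)^{-1}N_1^\top N_2$ has the law of $N_3\Upsilon^{-1/2}$. Here $N_3\in\mathbb R^{q\times K}$ is standard normal, and $\Upsilon$ is an independent $K\times K$ standard Wishart matrix with $m-q+K$ degrees of freedom.*

### S2. Proofs of lemmas in Appendix

**Proof of Lemma A.1.** Work with the first half, and write its design matrix as $(\mathbb X_{\mathcal A},\mathbb Z)$. Let $\Xi$ be the $n\times K$ matrix whose rows are the observed values of
$$\xi=\Gamma^{-1/2}\{g(Y)-B^\top\mathbf X\}.$$
The matrix $\mathbb Z$ is independent of $(\mathbb X_{\mathcal A},\Xi)$. We have $\mathbb E\xi\xi^\top=I$, $\mathbb E\mathbf X\xi^\top=0$ and $\mathbb E\|\xi\|^4\le CK^2$. Second moment calculations give
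$$\|\Xi^\top\Xi/n-I\|_F=O_p(K/\sqrt n),\qquad\|\mathbb X_{\mathcal A}^\top\Xi\|_F^2=O_p(np_1K). \tag{S.1}$$
Since $p_1=o(n)$, we also have $\mathbb X_{\mathcal A}^\top\mathbb X_{\mathcal A}\succeq(n/2)I$ with probability tending to one.

Let the columns of $P$ be an orthonormal basis for the orthogonal complement of the column space of $\mathbb X_{\mathcal A}$. Put $\widetilde{\mathbb Z}=P^\top\mathbb Z$ and $S=\Xi^\top PP^\top\Xi$. Write $P^\top\Xi=OS^{1/2}$, where $O$ has orthonormal columns. The null rows of $\widehat B_1$ form the matrix
$$\widehat B_{\mathcal A^c}=(\widetilde{\mathbb Z}^\top\widetilde{\mathbb Z})^{-1}\widetilde{\mathbb Z}^\top OS^{1/2}\Gamma^{1/2}.$$

Introduce an independent $K\times K$ standard Wishart matrix $\Upsilon_0$ with $n-p_1$ degrees of freedom. The matrix $\widetilde{\mathbb Z}$ is standard normal and independent of $O$. By rotation invariance, the law of $(\widetilde{\mathbb Z}^\top\widetilde{\mathbb Z})^{-1}\widetilde{\mathbb Z}^\top O\Upsilon_0^{1/2}$ is unchanged if $O$ is replaced by an independent uniform orthonormal frame. After this replacement, $O\Upsilon_0^{1/2}$ is standard normal. So Lemma S.2 gives, on an extended space,
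$$\widehat B_{1j}=\Gamma^{1/2}S^{1/2}\Upsilon_0^{-1/2}\Upsilon^{-1/2}a_j,\qquad j\notin\mathcal A. \tag{S.2}$$
Here the $a_j$ are independent standard normal vectors, and $\Upsilon$ is Wishart with $n-p+K$ degrees of freedom.

Put $e_n=(K+\sqrt\ell)/\sqrt n+p_1K/n$. By (S.1) and the second moments of Wishart matrices, $S/n$, $\Upsilon_0/n$ and $\Upsilon/(n-p)$ are all $I+O_p(e_n)$ in operator norm. Since $s_{1j}^{-2}\sim\chi^2_{n-p+1}$, a union bound gives $\max_j|s_{1j}^{-2}/(n-p)-1|=O_p(e_n)$. Thus
$$\widehat B_{1j}/s_{1j}=\Gamma^{1/2}(I+E_j)a_j,\qquad\max_j\|E_j\|=O_p(e_n).$$
The second half independently yields the vectors $b_j$. As $\|Q(f)\|=1$, the error in the lemma is at most
$$O_p(e_n)\max_j\|a_j\|\|b_j\|=O_p\{e_n(K+\ell)\}=O_p(\ell^{3/2}n^{-\delta/2})=o_p(1).$$
The bound on $s_{kj}^{-2}$ follows from $p\le n/2$.

For the active rows, the normal equations give
$$\widehat B_{\mathcal A}-B_{\mathcal A}=(\mathbb X_{\mathcal A}^\top\mathbb X_{\mathcal A})^{-1}\mathbb X_{\mathcal A}^\top(\Xi\Gamma^{1/2}-\mathbb Z\widehat B_{\mathcal A^c}).$$
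The first term has squared Frobenius norm $O_p(p_1K/n)$ by (S.1). Given $(\mathbb X_{\mathcal A},\Xi,\widetilde{\mathbb Z})$, the matrix $\widehat B_{\mathcal A^c}$ is fixed and the columns of $\mathbb X_{\mathcal A}^\top\mathbb Z$ are independent $N(0,\mathbb X_{\mathcal A}^\top\mathbb X_{\mathcal A})$ vectors. The squared Frobenius norm of the second term therefore has conditional mean
$$\operatorname{tr}\{(\mathbb X_{\mathcal A}^\top\mathbb X_{\mathcal A})^{-1}\}\|\widehat B_{\mathcal A^c}\|_F^2=O_p(p_1/n)\,O_p(pK/n),$$
by (S.2). This proves the lemma.

For the estimators in Remark 2, the null rows are exactly
$$\sqrt n\,\widehat B_{1j}=\Big\{n^{-1}\sum_ig(Y_{1i})g(Y_{1i})^\top\Big\}^{1/2}a_j.$$
The same argument applies with $e_n=K/\sqrt n$, since $e_n(K+\ell)\to0$. For active $j$, we have $\mathbb E\|\widehat B_{kj}-B_j\|^2\le\mathbb E\{X_j^2\|g(Y)\|^2\}/n\le CK/n$. $\square$

**Proof of Lemma A.2.** After diagonalizing $Q$, we see that $\omega(Q)$ is a product of two independent standard normals plus an independent variable. The product has density $\pi^{-1}K_0(|x|)\sim(2\pi|x|)^{-1/2}e^{-|x|}$, where $K_0$ is the modified Bessel function. Its hazard rate is thus bounded on $[1,\infty)$, and its log survival function is uniformly continuous on $\mathbb R$. This proves (i) for the product. Integrating over the independent variable proves (i) in general.

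For the other parts, restrict $Q$ and $Q'$ to the sum of their ranges, which has dimension $h\le2H$. This does not change $\rho=\rho(Q,Q')$. Put
$$z=\frac{(a+b,\,a-b)}{\sqrt2}\in\mathbb R^{2h},\qquad T=\frac{\|z\|^2}2,\qquad \Pi=\operatorname{diag}(I-Q,\,I+Q),\qquad u=\frac{z^\top\Pi z}{\|z\|^2}.$$
Then $\omega(Q)=T(1-u)$. The variable $T$ is Gamma with shape $h$ and is independent of $z/\|z\|$. Let $\bar F$ be its survival function. Its hazard rate is at most $1$, and is at least $1/2$ on $[2h,\infty)$. Since $G_Q(t)=\mathbb E[\bar F\{t/(1-u)\}\mathbb I(u<1)]$,
$$\bar F(t)\,\mathbb E\{e^{-2tu}\mathbb I(u\le1/2)\}\le G_Q(t)\le\bar F(t)\,\mathbb Ee^{-tu/2}. \tag{S.3}$$

Let $d(Q)=\det(I+\ell\Pi)^{-1/2}$, so that $d(Q)\asymp\ell^{-h/2}\det\Psi(Q)^{-1/2}$. For each fixed $c>0$,
$$\Pr(T\le1)\,\mathbb Ee^{-c\ell u}\le\mathbb Ee^{-c\ell Tu}=\det(I+c\ell\Pi)^{-1/2}\le Cd(Q). \tag{S.4}$$
Hence $G_Q(t)\le C\bar F(t)d(Q)$. This upper bound uses only $0\preceq Q\preceq I$ on the $h$-dimensional subspace.

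For the converse, work in an eigenbasis of $\Pi$, with eigenvalues $\pi_i$. Since $\|Q\|=1$, we may take $\pi_1=0$. The event
$$\{|z_1|\ge1\}\cap\{z_i^2\le(1+\ell\pi_i)^{-1}\text{ for all }i\ge2\}$$
has probability at least $cd(Q)$, and on it $u\le2h/\ell$. So (S.3) gives
$$G_Q(t)\asymp\bar F(t)d(Q)\asymp\ell^{h/2-1}e^{-t}\det\Psi(Q)^{-1/2}. \tag{S.5}$$
As $1\le\det\Psi(Q)\le(1+\ell)^h$, this proves (ii).

For (iii), define $u'$ from $Q'$ in the same way, and put $\bar u=\min(u,u')$. When $\rho\le1$, the definition of $\rho$ gives $\pm\ell(Q-Q')\preceq2\rho\Psi(Q)$, and likewise with $\Psi(Q')$. Hence
$$|u-u'|\le2\rho(\ell^{-1}+\bar u).$$
Extend $u\mapsto\bar F\{t/(1-u)\}$ by zero to $u\ge1$. With $y=u/(1-u)$, its derivative is bounded in absolute value by
$$t(1+y)^2\bar F(t)e^{-ty/2}\le t\bar F(t)e^{-tu/4}\qquad(t\ge8).$$
Given $z/\|z\|$, the two events in (iii) are nested. Their symmetric difference therefore has conditional probability at most
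$$2\rho\,t(\ell^{-1}+\bar u)\bar F(t)e^{-t\bar u/4}\le C\rho\bar F(t)(e^{-tu/8}+e^{-tu'/8}).$$
Take expectations and use (S.4), (S.5) and $d(Q')\asymp d(Q)$.

For (iv), let $\bar Q=(Q+Q')/2$. The event in question implies $\omega(\bar Q)\ge(t+t')/2$. Apply the upper bound to $\bar Q$, and apply (S.5) to $Q$ and $Q'$. The probability divided by $\{G_Q(t)G_{Q'}(t')\}^{1/2}$ is then at most
$$C\,\frac{\{\det\Psi(Q)\det\Psi(Q')\}^{1/4}}{\det[\{\Psi(Q)+\Psi(Q')\}/2]^{1/2}}=C\prod_i\cosh(y_i/2)^{-1/2}\le Ce^{-\rho/4}.$$
Here the $e^{y_i}$ are the eigenvalues of $\Psi(Q)^{-1}\Psi(Q')$, and $\max_i|y_i|=\rho$. $\square$

**Proof of Lemma A.3.** We use a chaining argument. For $i\ge0$, put $\epsilon_i=4^{-i}\ell^{-2}$, and let $\mathcal N_i$ be a maximal $\epsilon_i$-separated subset of $Q(\mathcal F)$. Then $\log|\mathcal N_i|\le C(1+i)\kappa$. For $Q\in Q(\mathcal F)$, choose $Q_i\in\mathcal N_i$ within distance $\epsilon_i$.

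If $\rho(Q,Q')\le1$, then $\|Q-Q'\|\le4\rho(Q,Q')$. So $Q_i\to Q$, and each link $\Delta=Q_{i+1}-Q_i$ has norm at most $5\epsilon_i$ and rank at most $2H$. It follows that $|a^\top\Delta b|$ is stochastically bounded by $5\epsilon_i$ times a Gamma variable with shape $2H$.

For a given link, the number of null $j$ with $|a_j^\top\Delta b_j|>2^{-i}\ell^{-1/2}$ is binomial. For large $n$ its mean is at most
$$p\,4^H\exp(-2^i\ell^{3/2}/10)\le\exp(-2^i\ell^{3/2}/20).$$
A binomial variable with mean $\mu\le1$ exceeds $x>0$ with probability at most $\mu^x$. The count therefore exceeds $(1+i)2^{-i}\kappa/\ell$ with probability at most $\exp\{-(1+i)\kappa\sqrt\ell/20\}$. There are at most $e^{C(1+i)\kappa}$ links at level $i$. So, with probability tending to one, this happens for no link at any level.

Summing over $i$ shows that, for every $Q$, we have $|\omega_j(Q)-\omega_j(Q_0)|\le2\ell^{-1/2}$ for all but at most $4\kappa/\ell$ indices. Take $\mathcal N=\mathcal N_0$ and apply Lemma A.1. $\square$

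**Proof of Lemma A.4.** By Lemma A.1, all but $o_p(p_1)$ active indices satisfy $n\|\widehat B_{kj}-B_j\|^2\le h_n^{1/2}K$ for $k=1,2$. The exceptional set does not depend on $f$. Suppose that such an index also satisfies the inequality in Assumption 3. Since $\|A\|^2\le\lambda(f)/\delta$, we have
$$\|A^\top(\widehat B_{kj}-B_j)\|=o(\|A^\top B_j\|)$$
uniformly. Together with $s_{kj}^{-2}\ge n/3$, this gives $W_j(f)\ge n\|A^\top B_j\|^2/4\ge2\ell\lambda(f)$ for large $n$. This proves the first assertion.

For the second, let $\gamma_n$ be the left side of (4). Take the separated family of projections from the proof of Theorem 4.1, and conjugate all its members by one uniformly random orthogonal matrix. This preserves $\rho$. Represent a rotated projection as $Q=OO^\top$, where $O$ has orthonormal columns, and take $A=\Gamma^{-1/2}O$, padded with zero columns. Then $Q(f)=Q$, $\lambda(f)=1$ and $\|A^\top B_j\|=\|Q\Gamma^{-1/2}B_j\|$.

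The last norm is stochastically at least $\|B_j\||\chi|$, where $\chi$ is a coordinate of a uniform unit vector in $\mathbb R^K$. Since $\Pr(K\chi^2\le x)\le C\sqrt x$,
$$\Pr\{n\|A^\top B_j\|^2<\gamma_n^{1/2}(K+\ell)\}\le C\gamma_n^{-1/4}.$$
So for some rotation, this event occurs for at most a fraction $C\gamma_n^{-1/4}$ of the pairs $(Q,j)$. At least half of the rotated projections then have at most $2C\gamma_n^{-1/4}p_1$ exceptional indices. They form a separated family satisfying Assumption 3, with $h_n=\gamma_n^{1/4}/(2C)$. $\square$
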